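\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\RSS}{\mathrm{RSS}}

\begin{document}
\begin{frontmatter}
\title{Efficient estimation and test for mean matrix in high-dimensional GMANOVA model under arbitrary heteroscedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much efficiency is lost in the generalized multivariate analysis of variance (GMANOVA) model when each of the $N$ observations has its own unknown covariance matrix. The benchmark is least squares weighted by the true inverse total variances. For normal errors whose effective rank grows faster than $\log N$, we construct weights that reproduce this benchmark to first order whenever its leverages are bounded below one half. No replication is needed, the number of regressors may be proportional to $N$, and the ratios of the variances are unrestricted. One half is the exact threshold. At leverage $\tau>1/2$ the risk must be multiplied by at least $1/\{4\tau(1-\tau)\}$ in the worst case, and this factor is attained when the effective rank is much larger than $N$. We also obtain a test of the bilateral linear hypothesis with the asymptotic power of the test that uses the true weights. The proof shows that weights learned from the residuals can be made to behave as if they came from an independent sample.
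\end{abstract}
\end{frontmatter}

\section{Introduction}
The subject of this paper is efficient inference on the mean matrix in the GMANOVA model when the observations differ in precision in an unknown way. We first fix the setting. Let $X=(x_1,\ldots,x_N)'$ be an $N\times p$ observation matrix with
\begin{equation}
X=A\Theta B'+\cE, \label{model}
\end{equation}
where $A=(a_1,\ldots,a_N)'$ and $B$ are known matrices of sizes $N\times k$ and $p\times q$ and of full column rank. The rows $\epsilon_i'$ of $\cE$ are independent, with mean zero and covariance matrices $\Sigma_1,\ldots,\Sigma_N$. No two of these matrices need be equal. We write $\Xi=\Theta B'$ and $\rho_i=\tr\Sigma_i>0$. The aims are to estimate $\Xi$ and to test
\begin{equation}
H_0: L\Theta R'=O\quad\text{vs.}\quad H_1: L\Theta R'\ne O, \label{hyp}
\end{equation}
where $L:\ell\times k$ and $R:r\times q$ have full row rank.

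Yamada, Himeno, Tillander and Pavlenko \cite{YHTP} gave a test of (\ref{hyp}) for a general design with group-specific covariance matrices. It extends the tests of Bai and Saranadasa \cite{BS} and Chen and Qin \cite{CQ}. Their statistic is centered by solving a linear system in the Hadamard square of the residual projection. Such systems go back to Hartley et al.\ \cite{HRK} and Rao \cite{Rao}, and they are diagonally dominant when all leverages are below one half \cite{HHD,CJN}. Related corrections and calibrations are given in \cite{DS,AS,WX}. These works make inference based on unweighted least squares valid under heteroscedasticity. They do not make it efficient, and a few noisy observations can remove almost all of its power.

Whether the efficiency of known weights can be recovered is a question of Neyman and Scott \cite{NS}. The classical answers use replicated observations and a fixed number of regressors; see Fuller and Rao \cite{FR} and Carroll and Cline \cite{CC}. Without replication and with $p=1$, the loss can be a power of $N$ even for a common mean \cite{CDKL,LY}. Recent results for scalar responses are those of Han et al.\ \cite{HSS} on a common mean and of Compton and Schramm \cite{CS} on regression with random covariates.

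The closest results for vector responses concern a common mean, that is, $k=1$. For $\Sigma_i=\sigma_i^2I_p$ and $p\gtrsim\log N$, Chierichetti et al.\ \cite{CDKL} came within a constant factor of the known-variance error with the most precise observation removed. Compton and Valiant \cite{CV} showed that $p=2$ suffices up to logarithmic factors. Diakonikolas et al.\ \cite{DKLP} found the rate, again up to logarithmic factors, when an unknown subset of non-spherical covariance matrices is bounded.

Here we treat an arbitrary design and obtain exact constants. Let $d$ be a lower bound for the effective ranks $\tr\Sigma_i/\|\Sigma_i\|$, and let $\tau$ bound the leverages of least squares with the true weights $1/\rho_i$. We show that the worst-case price of not knowing these weights is the factor
\begin{equation}
\Pi(\tau)=\begin{cases}1,&\tau\le 1/2,\\ 1/\{4\tau(1-\tau)\},&1/2<\tau<1.\end{cases} \label{price}
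\end{equation}
For $\tau<1/2$ this requires only $d/\log N\to\infty$. For $\tau\ge1/2$ the lower bound holds in every dimension, and the upper bound holds when $d/N\to\infty$. None of the conditions restricts $\max_i\rho_i/\min_i\rho_i$.

The difficulty is that the variance of a precise observation is hidden by the error of the current fit. The fit and the weights must therefore be improved in turn, and the number of rounds is unbounded. Fresh data cannot be reserved for each round, because $k$ may be proportional to $N$ and the columns of $X$ may be dependent. We reuse all the data and read each residual norm with a little added noise. The information released in all rounds together is then controlled by one residual sum of squares. Given the weights, the errors turn out to be a small Lipschitz perturbation of normal errors that are independent of the weights.

Several ingredients are borrowed. Adding noise to permit data reuse is the idea of Dwork et al.\ \cite{Dwork} and Tian and Taylor \cite{TT}. Lowering weights to cap leverages is from Cohen et al.\ \cite{Cohen}. We also use the recursive residual identity \cite{BDE}, Caffarelli's contraction theorem \cite{Caf} and the matrix Kantorovich inequality \cite{MO}.

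Section 2 constructs the weights and the testing statistic. Section 3 states the results on efficiency, null distribution and power, and Section 4 describes their limits. The proofs are in the appendices.

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\dg$ is the vector of diagonal entries. The symbols $\odot$ and $\preceq$ denote the Hadamard product and the Loewner order. Limits are taken along an arbitrary sequence of models with $N\ge2$ and $\tau$ fixed. Constants $C$ depend only on $\tau$, and in Appendix B also on $\ell$.

\section{Estimated weights and testing statistic}
For $w\in(0,\infty)^N$ put $W=\diag(w)$, $J(w)=A'WA$ and
\[
\hat\Xi_w=J(w)^{-1}A'WX,\qquad M=M(w)=I_N-W^{1/2}AJ(w)^{-1}A'W^{1/2}.
\]
The leverages are $h_i=h_i(w)=1-M_{ii}$, and $\RSS(w)=\|MW^{1/2}X\|_F^2$.

Let $D=\diag(\rho)$, and read $1/\rho$ coordinatewise. An estimator $UX$ with $UA=I_k$ satisfies
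\[
E[(UX-\Xi)(UX-\Xi)']=UDU'\succeq J(1/\rho)^{-1},
\]
with equality for the \emph{oracle} $\hat\Xi_*=\hat\Xi_{1/\rho}$. If the $\Sigma_i$ are proportional and $B=I_p$, the oracle is the generalized least squares estimator with all covariance matrices known.

Call $v\in(0,\infty)^N$ \emph{admissible} if $v_i\ge\rho_i$ and $h_i(1/v)\le\tau$ for all $i$. Admissible vectors are closed under coordinatewise minima. So if one exists, there is a least one. It raises only variances whose leverage ends up equal to $\tau$, hence at most $k/\tau$ of them.

The procedure uses the standardized leave-one-out residuals
\[
y_i(w)=\frac{w_i\|x_i-\hat\Xi_w'a_i\|^2}{(1-h_i)^2}
=\frac{1}{M_{ii}^2}\Big\|\sum_jM_{ij}\sqrt{w_j}\,\epsilon_j\Big\|^2 .
\]
\begin{lem}\label{lem:basic}
Let $w$ be fixed with all $h_i<1$, and put $\gamma_i=w_i\rho_i$ and $o_i=h_i/(1-h_i)$.
\begin{enumerate}
\item[(i)] The mean of $y_i(w)$ is $\mu_i(w)=\gamma_i+\sum_{j\ne i}(M_{ij}/M_{ii})^2\gamma_j$, and $\sum_{j\ne i}(M_{ij}/M_{ii})^2=o_i$.
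\item[(ii)] Multiplying $w_i$ by $1+c$, $c>0$, multiplies $o_i$ by $1+c$ and increases no other leverage. It increases $\RSS$ by $c(1-h_i)^2y_i(w)/(1+ch_i)$.
\end{enumerate}
\end{lem}
\noindent Part (i) follows from independence and $M^2=M$. For (ii), the Sherman--Morrison formula gives $o_i=w_ia_i'(\sum_{j\ne i}w_ja_ja_j')^{-1}a_i$. The increase of $\RSS$ is the minimum over $\Delta$ of $\|J(w)^{1/2}\Delta\|_F^2+cw_i\|x_i-(\hat\Xi_w+\Delta)'a_i\|^2$.

Fix $0<\tau<1/2$ and define $c\in(0,1/8)$ by $\tau/(1-\tau)=1-8c$. Fix a smooth nondecreasing function $\chi$ with $\chi(y)=y$ for $y\le3$ that is constant for $y\ge4$. Choose a noise level $\varsigma>0$. A \emph{reading} of observation $i$ at the weights $w$ is
\[
\tilde y=\chi(y_i(w))+\varsigma\zeta ,
\]
where $\zeta$ is a new standard normal variable, replaced by $0$ if $\varsigma|\zeta|>c$.

\begin{description}
\item[Step 0.] Choose $w^0$, depending only on $A$, with all $h_i(w^0)\le\tau$. Draw $\upsilon$ uniformly from $[0,1]$. Start from $w=tw^0$, where $t$ is the largest number of the form $2^{j+\upsilon}$, $j\in\mathbb Z$, with $t\max_iy_i(w^0)\le1/2$. All observations are initially open.
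\item[Step 1.] While some open observation has $h_i(w)\le\tau$, take the first such $i$, obtain a reading $\tilde y$ of it, and multiply $w_i$ by $1+c$. If $\tilde y\ge1-3c$, close $i$ permanently.
\item[Step 2.] At the resulting $w$, obtain readings $\tilde y_1,\ldots,\tilde y_N$ of all observations. Solve
\begin{equation}
(M\odot M)\hat\gamma=(M_{11}^2\tilde y_1,\ldots,M_{NN}^2\tilde y_N)' \label{system}
\end{equation}
and return $\hat w_i=w_i/\max(\hat\gamma_i,c)$ and $\hat\Xi=\hat\Xi_{\hat w}$.
\end{description}
In Step 0, equal weights will do if the ordinary leverages are at most $\tau$. In general $w^0$ is found from the linear matrix inequalities $w_ia_ia_i'\preceq\tau J(w)$, $w_i\ge1$. These are feasible whenever an admissible vector exists, which we assume in using the procedure. By Lemma \ref{lem:basic}(ii), throughout Step 1 and at the weights used in (\ref{system}),
\begin{equation}
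o_i\le(1-8c)(1+c)\le1-7c\quad\text{for all } i. \label{odds}
\end{equation}
Hence (\ref{system}) is diagonally dominant and always has a solution.

We next define the testing statistic. As in \cite{YHTP}, let
\[
\cP=\{R(B'B)^{-1}R'\}^{-1/2}R(B'B)^{-1}B',\qquad \Psi_i=\cP\Sigma_i\cP'.
\]
Then $\cP\cP'=I_r$, and $H_0$ says that $L\Xi\cP'=O$. Let $H(w)$ be the orthogonal projection onto the range of $W^{1/2}AJ(w)^{-1}L'$, and put
\[
\cQ(w)=\tr\big[\cP\Xi'L'\{LJ(w)^{-1}L'\}^{-1}L\Xi\cP'\big].
\]
Evaluate $M$, $H$ and $G=M\odot M$ at $\hat w$. For a symmetric $N\times N$ matrix $S$ define
\[
\mathcal D(S)=M\diag(G^{-1}\dg S)M,\qquad \mathcal R(S)=MSM-\mathcal D(MSM).
\]
The matrix $\mathcal D(S)$ has the same diagonal as $S$. The map $\mathcal R$ is the orthogonal projection onto $\{S:S=MSM,\ \dg S=0\}$. With $\tilde X=\hat W^{1/2}X\cP'$, $\Omega=H-\mathcal D(H)$ and $F=\mathcal R(\tilde X\tilde X')$, set
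\[
T=\tr(\tilde X'\Omega\tilde X),\qquad
\hat\sigma^2=2\tr\{G^{-1}(H\odot H)G^{-1}(F\odot F)\}.
\]
Thus $T$ is the statistic of \cite{YHTP} applied to the reweighted data. The variance estimator is different, because the covariance matrices are not shared within groups.

\section{Asymptotic efficiency and distribution}
We use the following assumptions.
\begin{enumerate}
\item[D1:] $\epsilon_i\sim N_p(0,\Sigma_i)$ and $\tr\Sigma_i\ge d\|\Sigma_i\|$ for all $i$.
\item[A1:] $\varsigma^2\log N\to0$ and $\varsigma^2d\to\infty$.
\end{enumerate}
A noise level satisfying A1 exists exactly when $d/\log N\to\infty$. Put $\theta=\max_i\tr\Psi_i/\rho_i$. Then $\theta=1$ when $\cP=I_p$. When the $\Sigma_i$ are proportional, $\theta J(1/\rho)^{-1}$ is the exact risk matrix of $\hat\Xi_*\cP'$.

\begin{thm}\label{thm:oracle}
Let $\tau<1/2$, and assume D1 and A1. There are numbers $\delta\to0$ and events $\cG$ with $P(\cG)\to1$ such that the following holds for every $\Xi$, every $\cP$ and every admissible $v$.
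\begin{enumerate}
\item[(i)] On $\cG$ the procedure stops, and $(1-\delta)/v_i\le\hat w_i\le(1+\delta)/\rho_i$ for all $i$.
\item[(ii)] $E[1_{\cG}(\hat\Xi-\Xi)\cP'\cP(\hat\Xi-\Xi)']\preceq(1+\delta)\,\theta\,J(1/v)^{-1}$.
\item[(iii)] If $\max_ih_i(1/\rho)\le\tau$, then $\max_i|\hat w_i\rho_i-1|\le\delta$ on $\cG$, and
\[
E[1_{\cG}(\hat\Xi-\hat\Xi_*)\cP'\cP(\hat\Xi-\hat\Xi_*)']\preceq\delta\,\theta\,J(1/\rho)^{-1}.
\]
\end{enumerate}
On $\cG$ the procedure takes at most $CN\log(2\kappa)$ readings, where $\kappa=\max_iw_i^0\rho_i/\min_iw_i^0\rho_i$.
\end{thm}
\noindent The proof is in Appendix A. The range $\kappa$ of the variances affects only the running time.

\begin{remark}
Suppose that $\rho_i\le1$ on an unknown set $I$ of $m$ observations, and that the ordinary leverages of their design matrix $A_I$ are smaller than $\tau$. Take $v_i=1$ on $I$ and let $v_i\to\infty$ elsewhere. Then (ii) gives the bound $(1+\delta)\theta(A_I'A_I)^{-1}$. For standard normal rows the leverages of $A_I$ have a $\mathrm{Beta}(k/2,(m-k)/2)$ law. So the condition holds with probability tending to one if $m\to\infty$ and $\limsup k/m<\tau$. Slightly more than $2k$ precise observations are therefore used as well as if they were labeled, however small $m/N$ is.
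\end{remark}

\begin{remark}
If $\epsilon_i=\xi_i\Sigma_i^{1/2}z_i$, with positive scales $\xi_i$ independent of the standard normal $z_i$, the results apply conditionally on the scales. This covers multivariate $t$ errors with any degrees of freedom. The oracle then knows the realized $\xi_i$.
\end{remark}

\subsection{Efficiency bound beyond leverage one half}
The next theorem shows that one half is a property of the problem, and gives the loss beyond it.

\begin{thm}\label{thm:price}
Let $0<\tau<1$, and let $\Pi(\tau)$ be given by (\ref{price}).
\begin{enumerate}
\item[(i)] Assume D1, $d/N\to\infty$ and $\max_ih_i(1/\rho)\le\tau$. There is an estimator $\check\Xi$, depending only on $X,A,\tau$ and $d$, such that with probability tending to one
\[
(\check\Xi-\Xi)(\check\Xi-\Xi)'\preceq\{\Pi(\tau)+o(1)\}J(1/\rho)^{-1}.
\]
\item[(ii)] Let $\tau\ge1/2$, $B=I_p$ and $A=I_k\otimes1_2$. Consider the two normal models in which every pair has covariance matrices $(\tau I_p,(1-\tau)I_p)$, or every pair has them in the opposite order. Both satisfy $\max_ih_i(1/\rho)=\tau$. For all $k$ and $p$, every estimator $\tilde\Xi$ satisfies
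\[
\sup E\|\tilde\Xi-\Xi\|_F^2\ge\Pi(\tau)\tr J(1/\rho)^{-1},
\]
where the supremum is over $\Xi$ and the two models. Moreover, for each $0<b<1$, as $kp\to\infty$,
\[
\sup P\{\|\tilde\Xi-\Xi\|_F^2\ge b\,\Pi(\tau)\tr J(1/\rho)^{-1}\}\ge1/2-o(1).
\]
\end{enumerate}
\end{thm}
\noindent The proof is in Appendix C.

\subsection{Asymptotic null distribution and testing criterion}
We return to $\tau<1/2$. Put $H^*=H(1/\rho)$, $\cQ_*=\cQ(1/\rho)$ and
\[
\sigma_*^2=2\sum_{i,j}(H^*_{ij})^2\tr(\Psi_i\Psi_j)/(\rho_i\rho_j).
\]
This is the null variance of the oracle statistic $\|H^*D^{-1/2}X\cP'\|_F^2$. For the test we add three assumptions.
\begin{enumerate}
\item[A2:] $\max_ih_i(1/\rho)\le\tau$, $\ell$ is fixed, and $\max_iH^*_{ii}\to0$.
\item[A3:] $\liminf d\sigma_*^2>0$.
\item[A4:] $\varsigma^4d\to\infty$.
\end{enumerate}
The last part of A2 concerns only the tested contrasts, so $k$ may still be proportional to $N$. Assumption A3 holds with $d\asymp p$ if the $\Sigma_i$ have bounded condition numbers and $r\asymp p$. Assumptions A1 and A4 can both be met when $d/\log^2N\to\infty$. No upper bound on $p/N$ is imposed.

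\begin{thm}\label{thm:null}
Assume D1 and A1--A4. Then $\hat\sigma^2/\sigma_*^2\to1$ in probability under both $H_0$ and $H_1$. Under $H_0$, $T/\hat\sigma$ converges in distribution to $N(0,1)$.
\end{thm}
At level $\alpha$ we therefore reject $H_0$ when $\hat\sigma^2>0$ and $T/\hat\sigma>z_\alpha=\Phi^{-1}(1-\alpha)$.

\subsection{Asymptotic power}
\begin{thm}\label{thm:power}
Assume D1 and A1--A4. Along every sequence of mean matrices, the rejection probability is
\[
\Phi(-z_\alpha+\cQ_*/\sigma_*)+o(1).
\]
\end{thm}
\noindent Theorems \ref{thm:null} and \ref{thm:power} are proved in Appendix B.

If $\Sigma_i=\sigma_i^2I_p$, then $\cQ_*/\sigma_*=\nu/\sqrt{2\ell r}$, where $\nu$ is the noncentrality of the $\chi^2_{\ell r}$ test with known variances. The proposed test thus attains the maximin power of the known-variance problem. For example, take two samples in each of which half the observations have $\sigma_i^2=1$ and half have $\sigma_i^2=s$. The unweighted statistic needs a squared distance between the means that is $(1+s)^2/(4s)$ times larger to reach the same power.

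\section{Concluding remarks}
In high dimension, unknown observation-specific scales cost nothing to first order below leverage one half. Above one half a loss is unavoidable. The Hadamard system that centers the statistic of \cite{YHTP} also recovers the efficient weights, provided it is solved at the weights produced by Step 1.

The results have three limits. The exact loss for $\tau\ge1/2$ is determined only when $d/N\to\infty$. The errors are normal, or normal scale mixtures, which is narrower than the moment conditions of \cite{YHTP}. Finally, the benchmark gives each observation one scalar weight and does not exploit correlations between coordinates.

\appendix
\section{Derivation of the oracle inequality}
Write $\epsilon_i=\Sigma_i^{1/2}z_i$ and $z=(z_1',\ldots,z_N')'\sim N(0,I_{Np})$. For fixed $w$ we have $y_i(w)=\|\cM z\|^2$ for a matrix $\cM$, and D1 gives
\begin{equation}
\|\cM\|_F^2=\mu_i(w),\qquad\|\cM\|^2\le\mu_i(w)/d. \label{rank}
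\end{equation}

We use the following form of Caffarelli's theorem \cite{Caf,CP}. Let $e^{-V_1}$ and $e^{-V_2}$ be probability densities on $\mathbb R^n$ with smooth $V_1,V_2$ satisfying $\nabla^2V_1\preceq aI$ and $\nabla^2V_2\succeq bI$, where $a,b>0$. Then the Brenier map from the first to the second, which is the gradient of a convex function, is $\sqrt{a/b}$-Lipschitz.

\begin{lem}\label{lem:couple}
Let $z$ have density proportional to $\exp\{-\|z\|^2/2+f(z)\}$, where $f$ is smooth and even and $\|\nabla^2f\|\le\varepsilon\le1/2$. Then $z$ can be coupled with a standard normal $z^\circ$ so that every matrix $\cM$, with $\mu=\|\cM\|_F^2$, satisfies
\begin{equation}
E\|\cM(z-z^\circ)\|^2\le\varepsilon^2\mu,\qquad E\|\cM(z-z^\circ)\|^4\le C\varepsilon^4\mu^2. \label{mom}
\end{equation}
If also $\|\cM\|^2\le\mu/d$, then for $s>0$
\begin{equation}
P\big\{\big|\|\cM z\|-\sqrt\mu\big|>(\varepsilon+2d^{-1/2})\sqrt\mu+s\big\}\le2e^{-ds^2/(8\mu)}. \label{tail}
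\end{equation}
\end{lem}
\begin{proof}
Let $z=\phi(z^\circ)$, where $\phi$ is the Brenier map. Apply Caffarelli's theorem to $\phi$ and to its inverse. Almost everywhere, the symmetric Jacobian of $\phi$ has eigenvalues in $[(1+\varepsilon)^{-1/2},(1-\varepsilon)^{-1/2}]\subset[1-\varepsilon,1+\varepsilon]$. So $z-z^\circ$ is an $\varepsilon$-Lipschitz function of $z^\circ$. It has mean zero because $f$ is even.

The Gaussian Poincar\'e inequality, applied to each row of $\cM$, gives the first bound in (\ref{mom}). Gaussian concentration for $\|\cM(z-z^\circ)\|$ then gives the second.

For (\ref{tail}), $\|\cM z\|$ is a $2\sqrt{\mu/d}$-Lipschitz function of $z^\circ$. Its $L^2$ norm is within $\varepsilon\sqrt\mu$ of $\sqrt\mu$, and its mean is within $2\sqrt{\mu/d}$ of its $L^2$ norm. Gaussian concentration completes the proof.
\end{proof}

\subsection{An auxiliary run}
Put $\eta=\{(\varsigma^2d)^{-1}+\varsigma\sqrt{\log N}\}^{1/2}$. By A1, $\eta\to0$, so we may assume $\eta\le c^2$. Consider a run of the procedure that knows $\rho$ and differs in three ways.
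\begin{enumerate}
\item[(a)] Step 0 uses $\max_i\mu_i(w^0)$ in place of $\max_iy_i(w^0)$.
\item[(b)] A round of Step 1 is called \emph{early} if the chosen $i$ has $\gamma_i=w_i\rho_i\le c$. In an early round no reading is taken, $w_i$ is multiplied by $1+c$, and $i$ stays open.
\item[(c)] In all other readings $\zeta$ is never replaced by $0$. The run is aborted as soon as a reading has $|\tilde y-\mu_i(w)|>\eta$.
\end{enumerate}
The \emph{record} of this run consists of $\upsilon$ and the readings. Each choice, including the decision to abort, is a function of the record so far.

Until the run is aborted, we claim that
\begin{equation}
\gamma_i\le1-2c\ \text{ for open } i,\qquad 4c\le\gamma_i\le1\ \text{ for closed } i. \label{inv}
\end{equation}
Initially $\gamma_i\le\mu_i\le1/2$. After an early round, $\gamma_i\le c(1+c)\le1-2c$. If a reading leaves $i$ open, then $\gamma_i\le\mu_i<1-3c+\eta$ before the update, and $(1-3c+\eta)(1+c)\le1-2c$. If a reading closes $i$, the updated value is at most $(1-2c)(1+c)\le1$. Also, whenever $i$ is chosen we have $o_i\le1-8c$, so Lemma \ref{lem:basic}(i) gives
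\begin{equation}
\mu_i\le\gamma_i+1-8c. \label{mu}
\end{equation}
A closing reading has $\mu_i\ge1-3c-\eta$, and hence $\gamma_i\ge4c$. This proves (\ref{inv}).

It follows that $\mu_i\le2$ always, and that all readings before an abort lie in $[-3,3]$. Each observation has at most $C$ rounds that are not early, so the auxiliary run takes at most $CN$ readings. The initial $\gamma_i$ are at least $1/(8\kappa)$, so it has at most $CN\log(2\kappa)$ rounds.

\subsection{The conditional law of the errors}
Fix an initial part of a record with no abort, and let $w$ be the current weights. In round $n$ of Step 1, early or not, write $\|\cM_nz\|^2$ for the relevant $y_i$. The matrices $\cM_n$ are determined by the record.

By Lemma \ref{lem:basic}(ii) and $h_i<1/2$, round $n$ increases $\RSS$ by at least $c\|\cM_nz\|^2/5$. This is an algebraic fact, valid for every $z$. Summing over the rounds so far gives
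\begin{equation}
\sum_n\|\cM_nz\|^2\le\frac5c\,\RSS(w)\le\frac5c\sum_iw_i\|\Sigma_i^{1/2}z_i\|^2\quad\text{for all } z. \label{key}
\end{equation}
The corresponding sum over the readings of Step 2 is at most $4\,\RSS(w)$. By (\ref{inv}) and D1, $w_i\|\Sigma_i\|\le1/d$. Hence, with the matrices of Step 2 included,
\begin{equation}
\sum_n\cM_n'\cM_n\preceq\frac Cd\,I,\qquad\sum_n\|\cM_n\|_F^2\le CN. \label{budget}
\end{equation}
The second bound is obtained by taking traces of these quadratic forms. Neither bound depends on the number of rounds.

By Bayes' formula, the density of $z$ given the record is proportional to $\exp\{-\|z\|^2/2+f(z)\}$, where
\[
f(z)=-\frac1{2\varsigma^2}\sum_{\text{readings }n}\{\tilde y_n-\chi(\|\cM_nz\|^2)\}^2 .
\]
This function is smooth and even. The map $u\mapsto\chi(\|u\|^2)$ and its first two derivatives are bounded, uniformly in the dimension of $u$. Since $|\tilde y_n|\le3$, the Hessian of $f$ lies between $\pm C\varsigma^{-2}\sum_n\cM_n'\cM_n$. By (\ref{budget}), Lemma \ref{lem:couple} applies conditionally on every record with no abort, with
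\begin{equation}
\varepsilon=C/(\varsigma^2d)\to0. \label{eps}
\end{equation}

\subsection{Comparison of the two runs}
Run both procedures with the same data, the same $\upsilon$, and the same noise variables in corresponding readings. Let $\cG$ be the event that none of the following four failures occurs.

\emph{The starting points differ.} By (\ref{rank}), (\ref{tail}) with $\varepsilon=0$, and a union bound, $\max_iy_i(w^0)/\max_i\mu_i(w^0)\to1$ in probability. Since $\upsilon$ is uniform and independent of the data, the two values of $t$ agree with probability tending to one.

\emph{The auxiliary run is aborted.} We have $\varepsilon+2d^{-1/2}=o(\eta)$ and $\mu_i\le2$. By (\ref{tail}) and the normal tail bound, each reading causes an abort with conditional probability at most $4\exp\{-\eta^2/(C\varsigma^2)\}$. There are at most $CN$ readings, and $\eta^2/(\varsigma^2\log N)\to\infty$. So the total probability tends to zero.

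\emph{Some reading of the auxiliary run has $\varsigma|\zeta|>c$.} This has probability at most $CN\exp\{-c^2/(2\varsigma^2)\}\to0$.

\emph{Some early round has $y_i(w)>1-5c$.} In an early round $n$, the number $m_n=\|\cM_n\|_F^2$ is at most $1-7c$ by (\ref{mu}). Also $\sqrt{1-5c}-\sqrt{1-7c}\ge c$. By (\ref{tail}) with $s=c/2$, the conditional probability of failure in this round is at most
\[
2e^{-c^2d/(32m_n)}\le2m_ne^{-c^2d/32}.
\]
Here we used $e^{-a/m}\le me^{-a}$ for $a\ge1\ge m>0$. Summing with (\ref{budget}) bounds the total probability by $CNe^{-c^2d/32}\to0$.

Thus $P(\cG)\to1$. On $\cG$, the actual reading in each early round is at most $1-4c$ and leaves $i$ open. All other readings agree. So the two runs return the same weights on $\cG$.

\subsection{Proof of Theorem \ref{thm:oracle}}
Fix a completed auxiliary record. Let $w$ be the weights at the end of Step 1, and let $v$ be admissible. Suppose that $\beta=\min_jw_jv_j$ is attained at $i$. Then $J(w)\succeq\beta J(1/v)$ and $w_i=\beta/v_i$, so $h_i(w)\le h_i(1/v)\le\tau$. Since Step 1 has ended, $i$ is closed, and $\beta\ge\gamma_i\ge4c$ by (\ref{inv}). Therefore
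\begin{equation}
w_jv_j\ge\max(\gamma_j,4c)\quad\text{for all } j. \label{lower}
\end{equation}

By Lemma \ref{lem:basic}(i), $\gamma$ solves (\ref{system}) with $\mu_i(w)$ in place of $\tilde y_i$. After row $i$ is divided by $M_{ii}^2$, the matrix has unit diagonal and off-diagonal row sums at most $1-7c$, by (\ref{odds}). Thus $\max_j|\hat\gamma_j-\gamma_j|\le\eta/(7c)$. Together with (\ref{lower}), this gives
\[
\hat w_j\rho_j=\frac{\gamma_j}{\max(\hat\gamma_j,c)}\le1+C\eta,\qquad
\hat w_jv_j=\frac{w_jv_j}{\max(\hat\gamma_j,c)}\ge1-C\eta .
\]
This proves (i).

Let $U$ be any matrix with $N$ columns that is determined by the record. Apply (\ref{mom}) to the linear maps $z\mapsto\cP\cE'U'b$, for arbitrary vectors $b$. This gives
\begin{equation}
E[U\cE\cP'\cP\cE'U'\mid\text{record}]\preceq(1+\varepsilon)^2\theta\,UDU'. \label{risk}
\end{equation}
For $\hat U=J(\hat w)^{-1}A'\hat W$, part (i) yields
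\[
\hat UD\hat U'\preceq(1+C\eta)J(\hat w)^{-1}\preceq(1+C\eta)J(1/v)^{-1}.
\]
The event $\cG$ is contained in the event that the auxiliary run is completed. Averaging (\ref{risk}) over completed records therefore proves (ii).

For (iii), take $v=\rho$ and $U_*=J(1/\rho)^{-1}A'D^{-1}$. Since $\hat UA=I_k$,
\[
(\hat U-U_*)D(\hat U-U_*)'=\hat UD\hat U'-J(1/\rho)^{-1}\preceq C\eta J(1/\rho)^{-1}.
\]
Apply (\ref{risk}) to $\hat U-U_*$. All claims hold with $\delta=C(\eta+\varepsilon)$. \qed

\section{Derivation of the asymptotic distribution}
It suffices to treat the auxiliary run. We condition on a completed record, and all bounds are uniform in that record. The weights $\hat w$ are now fixed, and $z$ is coupled with $z^\circ$ as in Lemma \ref{lem:couple}. By (\ref{eps}) and A4, $\varepsilon\sqrt d\to0$. By A3 and D1, $\sigma_*^2\asymp1/d$.

Since $\max_i|\hat w_i\rho_i-1|\to0$, the leverages $h_i(\hat w)$ are bounded away from $1/2$. Row $i$ of $G$ is diagonally dominant with margin $(1-h_i)(1-2h_i)$. So the symmetric matrix $G^{-1}$ is bounded on $\ell_1$, $\ell_2$ and $\ell_\infty$, and $\|G\|\le1$. Consequently
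\begin{equation}
\|\mathcal D(S)\|_F\le C\|\dg S\|_2,\qquad\|\mathcal D(S)\|_*\le C\|\dg S\|_1. \label{Dbound}
\end{equation}

The matrix $H(w)$ is the difference of the projections onto $W^{1/2}A\mathbb R^k$ and $W^{1/2}A\ker L$. Passing from $1/\rho$ to $\hat w$ multiplies both subspaces by a diagonal matrix $I+o(1)$. Hence $\|H-H^*\|\to0$. As the ranks are fixed, $\|H-H^*\|_F\to0$, and $\bar h=\max_iH_{ii}\to0$. Then (\ref{Dbound}) gives
\begin{equation}
\|\Omega-H^*\|_F\to0,\qquad\|\Omega\|_*\le C. \label{Omega}
\end{equation}

Let $Y=\hat W^{1/2}\cE\cP'$ and $q(S)=\tr(Y'SY)$. A superscript $\circ$ means that $z$ is replaced by $z^\circ$. For a unit vector $u$, (\ref{mom}) bounds the $L^4$ norm of $\|u'(Y-Y^\circ)\|$ by $C\varepsilon$. The $L^4$ norms of $\|u'Y\|$ and $\|u'Y^\circ\|$ are at most $C$. The Cauchy--Schwarz inequality and the spectral decomposition of $S$ give
\begin{equation}
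\|q(S)-q^\circ(S)\|_{L^2}\le C\varepsilon\|S\|_*. \label{transfer}
\end{equation}

Put $V=(b_{ij})$, where $b_{ij}=\hat w_i\hat w_j\tr(\Psi_i\Psi_j)\in[0,C/d]$. If $\dg S=0$, then $q^\circ(S)=z^{\circ\prime}\mathcal Az^\circ$ is centered, and
\begin{equation}
\Var q^\circ(S)=2\|\mathcal A\|_F^2=2\sum_{i,j}S_{ij}^2b_{ij},\qquad\|\mathcal A\|\le C\|S\|/d. \label{form}
\end{equation}

\subsection{Expansion of the statistic}
By (\ref{Omega}) and (\ref{form}), $\Var q^\circ(\Omega)=\sigma_*^2+o(1/d)$. The eigenvalues of this form are $O(1/d)=o(\sigma_*)$. Lyapunov's theorem for weighted sums of centered $\chi_1^2$ variables gives $q^\circ(\Omega)/\sigma_*\to N(0,1)$ in distribution. By (\ref{transfer}), the same holds for $q(\Omega)/\sigma_*$.

Let $\Lambda=H\hat W^{1/2}A\Xi\cP'$. Then $\|\Lambda\|_F^2=\cQ(\hat w)=(1+o(1))\cQ_*$. Since $M\hat W^{1/2}A=O$,
\[
T=\cQ(\hat w)+2\tr(\Lambda'Y)+q(\Omega).
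\]
By (\ref{mom}) and D1, the middle term has second moment at most $C\cQ_*/d$. It is therefore $o_P(\cQ_*+\sigma_*)$, and
\begin{equation}
T=(1+o_P(1))\cQ_*+q(\Omega)+o_P(\sigma_*). \label{expansion}
\end{equation}

\subsection{Rate consistency of the variance estimator}
The matrix $K=G^{-1}(H\odot H)G^{-1}$ is positive semidefinite, and
\begin{equation}
\sum_{i,j}|K_{ij}|\le C,\qquad\tr K\le C\bar h,\qquad|K_{ij}|\le\sqrt{K_{ii}K_{jj}}. \label{K}
\end{equation}
Let $m_i$ be column $i$ of $M$. Put $S^{ij}=(m_im_j'+m_jm_i')/2$ and $R^{ij}=S^{ij}-\mathcal D(S^{ij})$. As $\mathcal R$ is self-adjoint, $F_{ij}=q(R^{ij})$, which does not depend on $\Xi$. Also $\hat\sigma^2=2\sum_{i,j}K_{ij}F_{ij}^2$.

We have $\dg R^{ij}=0$ and $\|R^{ij}\|_F\le1$, and $\|R^{ij}\|_*\le C$ by (\ref{Dbound}). Equations (\ref{transfer})--(\ref{form}) and (\ref{K}) give
\[
E|\hat\sigma^2-\hat\sigma^{\circ2}|\le C(\varepsilon d^{-1/2}+\varepsilon^2)=o(1/d).
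\]

We next compute the mean of $\hat\sigma^{\circ2}$. Note that $\|\dg S^{ij}\|_2^2=(G^2)_{ij}$. By (\ref{Dbound}) and (\ref{form}),
\[
E[F_{ij}^{\circ2}]=(GVG)_{ij}+\sum_{s,t}M_{is}M_{js}M_{it}M_{jt}b_{st}+O\big(d^{-1}\sqrt{(G^2)_{ij}}\big).
\]
Multiply by $2K_{ij}$ and sum over $i,j$. The first term gives $2\sum_{i,j}H_{ij}^2b_{ij}=\sigma_*^2+o(1/d)$. The second gives
\[
0\le2\sum_{s,t}b_{st}(m_s\odot m_t)'K(m_s\odot m_t)\le\frac Cd\tr(KG)\le\frac{C\bar h}d .
\]
For the third, (\ref{K}) gives $\sum_{i,j}|K_{ij}|(G^2)_{ij}\le\|G^2\|\tr K\le C\bar h$. By the Cauchy--Schwarz inequality its contribution is $O(\sqrt{\bar h}/d)$. Thus $E\hat\sigma^{\circ2}=\sigma_*^2+o(1/d)$.

For centered normal quadratic forms $q_1,q_2$ with matrices $\mathcal A_1,\mathcal A_2$,
\[
\Cov(q_1^2,q_2^2)=2\Cov(q_1,q_2)^2+32\tr(\mathcal A_1^2\mathcal A_2^2)+16\tr\{(\mathcal A_1\mathcal A_2)^2\}.
\]
For entries of $F^\circ$, the two traces are $O(d^{-3})$ by (\ref{form}). Moreover, $\Var\tr(SF^\circ)=\Var q^\circ(\mathcal R(S))\le C\|S\|_F^2/d$ for symmetric $S$. So the covariance operator of $F^\circ$ has norm at most $C/d$, and $\sum_{s,t}\Cov(F^\circ_{ij},F^\circ_{st})^2\le C/d^2$. With (\ref{K}),
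\[
\Var\hat\sigma^{\circ2}\le Cd^{-2}\max_{s,t}|K_{st}|+Cd^{-3}=o(d^{-2}).
\]
Hence $\hat\sigma^2/\sigma_*^2\to1$ in probability. Together with (\ref{expansion}), this proves Theorem \ref{thm:null}. Theorem \ref{thm:power} follows by passing to subsequences on which $\cQ_*/\sigma_*$ converges in $[0,\infty]$. \qed

\section{Derivation of the efficiency bound}
\subsection{Proof of Theorem \ref{thm:price}(i)}
Put $\eta=(N/d)^{1/4}$. For each unit vector $u$, (\ref{tail}) with $\varepsilon=0$ shows that $|\,\|u'D^{-1/2}\cE\|^2-1|\le\eta/2$, except with probability $2e^{-d\eta^2/C}$. Take a union bound over a $1/4$-net of the sphere with at most $9^N$ points. With probability tending to one,
\begin{equation}
(1-\eta)D\preceq\cE\cE'\preceq(1+\eta)D. \label{gram}
\end{equation}
We work on this event, with $\eta\le1/3$.

Let $\mathcal U_i=\{u:A'u=0,\ u_i=1\}$, which is nonempty because $h_i(1/\rho)<1$. Define
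\[
\hat t_i=\min_{u\in\mathcal U_i}\|u'X\|^2,\qquad s_i(v)=\min_{u\in\mathcal U_i}\sum_{j\ne i}u_j^2v_j,\qquad t_i(v)=v_i+s_i(v).
\]
The function $s_i$ is monotone and homogeneous of degree one. Projection onto the range of $M(1/v)$ gives $t_i(v)=v_i/\{1-h_i(1/v)\}$. So $h_i(1/v)\le\tau$ means that $s_i(v)\le\lambda v_i$, where $\lambda=\tau/(1-\tau)$.

Let $\mathcal C$ be the set of positive $v$ such that, for all $i$,
\[
h_i(1/v)\le\tau,\qquad(1-\eta)t_i(v)\le\hat t_i\le(1+\eta)t_i(v).
\]
By (\ref{gram}), $\rho\in\mathcal C$. Put $\bar v_i=\sup_{v\in\mathcal C}v_i$ and $\check\Xi=\hat\Xi_{1/\bar v}$, using equal weights if $\mathcal C$ is empty.

Let $\Gamma\ge1$ be the supremum of $v_i/v_i'$ over $v,v'\in\mathcal C$ and all $i$. Since $t_i(v)\le(1+3\eta)t_i(v')$, we have $\Gamma\le(1+3\eta)/(1-\tau)$. Also $s_i(v)\ge s_i(v')/\Gamma$. Therefore
\[
v_i=t_i(v)-s_i(v)\le(1+3\eta)v_i'+(1+3\eta-1/\Gamma)s_i(v').
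\]
Using $s_i(v')\le\lambda v_i'$ and taking the supremum gives
\[
(\Gamma-1)(\Gamma-\lambda)\le3\eta(1+\lambda)\Gamma .
\]
Hence $\Gamma\le\max(1,\lambda)+o(1)$, and $\bar v_i/\Gamma\le\rho_i\le\bar v_i$ for all $i$.

It remains to apply the Kantorovich argument. The last inequalities imply $\rho_i+\bar v_i^2/(\Gamma\rho_i)\le(1+1/\Gamma)\bar v_i$. Put $\bar J=J(1/\bar v)$, $J_*=J(1/\rho)$ and $U=\bar J^{-1}A'\diag(1/\bar v)$. Then
\[
UDU'\preceq(1+1/\Gamma)\bar J^{-1}-\Gamma^{-1}\bar J^{-1}J_*\bar J^{-1}\preceq\frac{(1+\Gamma)^2}{4\Gamma}J_*^{-1},
\]
where the second step completes the square. The factor is increasing for $\Gamma\ge1$ and equals $\Pi(\tau)$ at $\Gamma=\max(1,\lambda)$. Finally, (\ref{gram}) gives $(\check\Xi-\Xi)(\check\Xi-\Xi)'\preceq(1+\eta)UDU'$. \qed

\subsection{Proof of Theorem \ref{thm:price}(ii)}
Let $X_1$ and $X_2$ be the $k\times p$ matrices of first and second members of the pairs. Put $\bar X=(X_1+X_2)/2$, $Z=X_1-X_2$ and $a=\tau-1/2$. In both models the entries of $Z$ are independent standard normal, and
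\[
\bar X-\Xi=\pm aZ+Z_0 .
\]
The sign identifies the model, and $Z_0$ is independent of $Z$ with independent $N(0,\tau(1-\tau))$ entries. Also $\Pi(\tau)\tr J(1/\rho)^{-1}=kp/4$.

Give the two signs probability one half each. The result is a location family in $\Xi$. By the invariance theorem for minimax problems \cite{Kiefer}, it suffices to bound the risk of equivariant estimators $\bar X+g(Z)$, where $g$ may be randomized. Their error is $g(Z)\pm aZ+Z_0$.

The average of $\|g(Z)\pm aZ\|_F^2$ over the two signs is at least $a^2\|Z\|_F^2$. So the mean squared error is at least $kp\{a^2+\tau(1-\tau)\}=kp/4$.

For each value of $(Z,g(Z))$, at least one sign satisfies $\|g(Z)\pm aZ\|_F\ge a\|Z\|_F$. For that sign, the conditional loss is stochastically at least $\|aZ+Z_0\|_F^2$, by monotonicity of the noncentral chi-square law. The latter variable is distributed as $\chi^2_{kp}/4$. The loss therefore exceeds $bkp/4$ with probability at least $P(\chi^2_{kp}\ge bkp)/2\to1/2$. \qed

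\end{document}
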